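# Symmetric Hopfield retrieval: a near-linear ceiling, and one synapse that breaks it

Claude

*Autonomous unpublished manuscript*

*Random patterns, worst-case cues, and a small fraction of residual errors*

## Problem and notation

The patterns $s^1,\dots,s^m$ are independent uniform vectors in $\{-1,1\}^n$. A *network* is a real matrix $J$ with zero diagonal, together with real biases $h$. At each step a uniformly chosen neuron $i$ takes the sign of its *field* $(Jx)_i+h_i$. A zero field leaves it unchanged.

Write $|x-y|$ for Hamming distance and $B_t(s)$ for the ball of radius $tn$ about $s$. Fix $0<\varepsilon<\delta<1/2$. A network *retrieves* $s$ if, from every cue in $B_\delta(s)$, it reaches a fixed point in $B_\varepsilon(s)$ with probability at least $1/2$. The capacity of a class $\mathcal C$ of networks is

$$\boxed{M_n(\mathcal C)=\max\big\{m:\ \Pr(\text{some network in }\mathcal C\text{ retrieves }s^1,\dots,s^m)\ge \tfrac12\big\}.}$$

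We compare three classes. **Sym** contains the symmetric networks. **One** requires $J_{ij}=J_{ji}$ for every pair except $\{1,2\}$. **All** imposes no symmetry. Constants $c,C>0$ depend only on $\delta$ and $\varepsilon$, and

$$g=(\delta-\varepsilon)^2(1-2\delta)^2/8 .$$

**Earlier bounds.** If the patterns must be exact fixed points, every class has capacity between $(1-o(1))n$ and $(2+o(1))n$ [C65, G88, R26]. The report [R26] argues that symmetry lowers the constant 2 by at least $10^{-29}$. For replica calculations of this cost see [GGY89, APF22].

Residual errors are allowed in the classical theory of Hebb's rule [H82, AGS85, N88, KP88], which retrieves $cn$ patterns when $\delta$ is small. For arbitrary symmetric couplings with residual errors, we know of no earlier upper bound below the $O(n^2)$ given by counting networks.

**New bounds.** For fixed $0<\varepsilon<\delta<1/8$ and large $n$,

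$$M_n(\mathrm{Sym})\le Cn\log n,\qquad cn^2\le M_n(\mathrm{One})\le M_n(\mathrm{All})\le Cn^2 .$$

Symmetry costs at most a constant factor for exact storage. For worst-case error correction it costs a factor of order at least $n/\log n$. Freeing a single pair of neurons recovers the unrestricted capacity up to a constant.

## How the argument works

**Fixed points alone give no bound.** For even $n$, take $h=0$ and $J_{ij}=-1$ for all $i\ne j$. Every state with zero sum is a fixed point, and almost every pattern is within $o(n)$ of one. An upper bound must therefore use the basins.

**A symmetric network reveals only a Hebb matrix.** Every flip lowers the energy $E(x)=-\frac12x^\top Jx-h^\top x$. If $s$ is retrieved, the minimum of $E$ on $B_\delta(s)$ lies in $B_\varepsilon(s)$.

Fix small balls about slightly corrupted copies of the patterns, and suppose that $E$ has a unique minimizer $x^\mu$ in each. Their total energy depends only on

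$$\sum_\mu x^\mu(x^\mu)^\top\qquad\text{and}\qquad\sum_\mu x^\mu .\tag{1}$$

Any other choice of points with the same sums would have the same total energy. So (1) determines the minimizers, without knowledge of $J$. These sums take $O(n^2\log m)$ bits to write down, while the minimizers give $cmn$ bits of information about the corruptions. Hence $m=O(n\log n)$. Theorem G is the rigorous form of this count, at every temperature.

**One synapse can drive a clock.** A symmetric coupling acts in one direction when the sending neuron has much larger weights than the receiving one. A stack of symmetric layers can therefore pass signals forward. One backward coupling closes the stack into an oscillator.

```
clock → phase neurons → controller and register → stop test → trigger
  ↑                                                              │
  └──────────────── the only backward coupling ──────────────────┘
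```

*Figure 1. The network of Theorem N. The trigger also reads the clock.*

The clock runs a controller made from about $\varepsilon n/2$ of the neurons. The controller reads the patterns from the digits of its own weights, finds the one nearest the remaining neurons, and repairs one short block at a time. A cue can put the controller and the clock in any state. The proof shows that they recover before causing more than polylogarithmically many errors.

## Results

Theorem G concerns general Gibbs measures. Let $\Omega$ be a finite set, with three maps chosen before the patterns:

- a visible state $\sigma:\Omega\to\{-1,1\}^n$;
- a base weight $w:\Omega\to(0,\infty)$;
- integer features $\phi:\Omega\to\{-A,\dots,A\}^d$.

For $\theta\in\mathbb R^d$ let $\nu_\theta(\omega)\propto w(\omega)e^{\langle\theta,\phi(\omega)\rangle}$. Write $\nu_\theta(B)$ for $\nu_\theta(\sigma^{-1}B)$. For $p>0$, say that $\theta$ *$p$-binds* $s$ if

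$$\nu_\theta(B_\varepsilon(s))\ \ge\ p\,\nu_\theta(B_\delta(s))\ >\ 0 .$$

**Theorem G** (Capacity of a Gibbs family)**.** *If $0<\varepsilon<\delta<1/2$ and $gn\ge\log4$, then*

$$\Pr\big(\text{some }\theta\ p\text{-binds all of }s^1,\dots,s^m\big)\le(2Am+1)^d\,\big(2e^{-gn}/p\big)^m .$$

**Meaning.** Each real parameter contributes at most $\log_2(2Am+1)$ bits, whatever its precision. Hidden units are allowed. For constant $p$, energies of fixed degree $k$ bind $O(n^{k-1}\log n)$ random patterns. This is within a logarithm of Newman's Hebbian lower bound, which holds for small radii [N88].

**Contribution to $M_n$.** Both upper bounds follow from this inequality.

**Theorem H** (Symmetric ceiling)**.** *Fix $0<\varepsilon<\delta<1/2$ and let $m\ge n\log n/g$. For large $n$, with probability at least $1-e^{-n^2\log n/5}$, no symmetric network has either of these properties.*

*(a) For every $\mu$, each cue in $B_\delta(s^\mu)$ can be led into $B_\varepsilon(s^\mu)$ by some sequence of updates.*

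*(b) For some $\beta\ge0$, some Markov chain with stationary law proportional to $e^{-\beta E}$ does the following for every $\mu$. From each cue in $B_\delta(s^\mu)$, it visits $B_\varepsilon(s^\mu)$ within $e^{gn/4}$ steps with probability at least $1/2$.*

**Meaning.** There is no assumption on the learning rule or on the size of the weights. Part (a) covers every order of single-neuron updates. Part (b) covers Glauber and Metropolis dynamics at every temperature.

**Contribution to $M_n$.** Part (a) gives $M_n(\mathrm{Sym})\le n\log n/g$.

**Theorem N** (One non-reciprocal pair)**.** *Fix $0<\varepsilon<\delta<1/8$. Let $b$ be an integer with $\log_2n\le b\le n$, and let $m\le cbn$. With probability tending to one, there is a network in* One *with these properties.*

1. *Its couplings and biases are integers of absolute value at most $2^{Cb}$.*
2. *The exceptional pair satisfies $1<J_{12}/J_{21}<1+2^{-b}$.*
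3. *With probability $1-o(1)$ over the update sequence, simultaneously for every $\mu$ and every cue in $B_\delta(s^\mu)$, it reaches a fixed point in $B_\varepsilon(s^\mu)$ within $n^7$ steps.*

**Meaning.** With one slightly unequal pair, capacity grows in proportion to synaptic precision. Weights of $\log^2n$ bits already outperform every symmetric network with real weights. The network is engineered, and no local learning rule is claimed.

**Contribution to $M_n$.** Taking $b=n$ gives $M_n(\mathrm{One})\ge cn^2$.

**Theorem T** (The cost of symmetry)**.** *Fix $0<\varepsilon<\delta<1/8$. The bounds in Table 1 hold for large $n$. There is also an absolute $\delta_0>0$ such that $M_n(\mathrm{Sym})\ge cn$ whenever $\delta\le\delta_0$.*

*Table 1. Retrieval capacity by class. The last column assumes $C\log n\le b\le n$.*

| Class | Real weights | Integer weights and biases, at most $2^b$ in absolute value |
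|---|---|---|
| Sym | $O(n\log n)$ | $O(n\log n)$ |
| One | $\Theta(n^2)$ | $\Theta(bn)$ |
| All | $\Theta(n^2)$ | $\Theta(bn)$ |

**Meaning.** For small $\delta$, Hebb's rule is optimal among symmetric networks up to a logarithm. Once one pair may be unequal, freeing all the others gains only a constant factor.

**Contribution to $M_n$.** For $\delta\le\delta_0$, the exponent $\lim\log M_n/\log n$ is 1 for Sym and 2 for One and All.

## What remains open

- **The logarithm.** We expect $M_n(\mathrm{Sym})=O(n)$ but have not proved it. The logarithm is necessary in the generality of Theorem G (Appendix A).
- **The radius.** Theorem N needs $\delta<1/8$, although the cue balls stay disjoint for $\delta<1/4$.
- **Scope.** Theorem H uses worst-case cues and makes no claim about independent random corruption. Theorem N needs $\varepsilon>0$ and does not affect the exact-storage constant of [R26].

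## Appendix A. Counting Hebb matrices

**Sufficient statistics.** For nonempty $\Omega_1,\dots,\Omega_m\subset\Omega$,

$$\sum_{\omega^1\in\Omega_1}\cdots\sum_{\omega^m\in\Omega_m}\ \sup_\theta\prod_\mu\nu_\theta(\omega^\mu\mid\Omega_\mu)\ \le\ (2Am+1)^d .\tag{2}$$

Indeed, put $\Phi=\sum_\mu\phi(\omega^\mu)$. The product equals $\prod_\mu w(\omega^\mu)$ times a function of $\theta$ and $\Phi$. On the tuples with a given $\Phi$, the sum of the suprema is therefore the supremum of the sum, which is at most 1. There are at most $(2Am+1)^d$ values of $\Phi$.

**Noise moves outward.** Put $\eta=(\delta-\varepsilon)/4$. Let $K(s,y)$ be the probability of obtaining $y$ from $s$ by flipping each bit independently with probability $\eta$. This kernel is symmetric. Let $\chi(x,s,y)$ be the indicator of

$$|x-s|\le\varepsilon n,\qquad|s-y|\le2\eta n,\qquad|x-y|\ge|x-s| .$$

We claim that

$$\sum_yK(s,y)\chi(x,s,y)\ge\tfrac12\quad\text{for all }s\text{ and }x\in B_\varepsilon(s),\tag{3}$$

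$$\sum_sK(s,y)\chi(x,s,y)\le e^{-gn}\quad\text{for all }x,y.\tag{4}$$

Apply the noise to any point within $\delta n$ of $x$. Its distance to $x$ changes by a sum of $n$ independent terms, each of range one, with total mean at least $\eta(1-2\delta)n$. By Hoeffding's inequality, the distance fails to increase with probability at most

$$e^{-2\eta^2(1-2\delta)^2n}=e^{-gn}.$$

For (3), apply this to $s$. Also $|s-y|>2\eta n$ has probability at most $e^{-2\eta^2n}\le e^{-gn}$, and $2e^{-gn}\le1/2$. For (4), the sum vanishes unless $|x-y|\le\delta n$. In that case apply the estimate to $y$, regarding $s$ as its noisy copy.

**Proof of Theorem G.** Put $\Omega(y)=\sigma^{-1}B_{\varepsilon+2\eta}(y)$. If $\chi(\sigma\omega,s,y)=1$, the triangle inequality gives

$$\omega\in\Omega(y)\subset\sigma^{-1}B_\delta(s),$$

so $\nu_\theta(\omega\mid\Omega(y))\ge\nu_\theta(\omega)/\nu_\theta(B_\delta(s))$. By (3), whenever $\theta$ $p$-binds $s$,

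$$\sum_y\sum_{\omega\in\Omega(y)}K(s,y)\,\chi(\sigma\omega,s,y)\,\nu_\theta(\omega\mid\Omega(y))\ \ge\ p/2 .$$

Let $\mathcal S$ be the set of pattern tuples bound by a common $\theta$. Multiplying over $\mu$ shows that each tuple in $\mathcal S$ satisfies

$$(p/2)^m\le\sum_{y^1,\dots,y^m}\ \sum_{\omega^\mu\in\Omega(y^\mu)}\Big(\prod_\mu K(s^\mu,y^\mu)\chi(\sigma\omega^\mu,s^\mu,y^\mu)\Big)\sup_\theta\prod_\mu\nu_\theta(\omega^\mu\mid\Omega(y^\mu)).$$

The supremum does not depend on the patterns. Sum the right side over all pattern tuples using (4), then over the $\omega^\mu$ using (2), then over the $2^{nm}$ choices of the $y^\mu$. This gives

$$|\mathcal S|\,(p/2)^m\le e^{-gnm}(2Am+1)^d\,2^{nm}.\qquad∎$$

**Proof of Theorem H.** Both properties pass to subsets of the patterns, so take $m=\lceil n\log n/g\rceil$. Let $\Omega$ be the cube, with $w=1$ and features $x_i$ and $x_ix_j$ for $i<j$. Then $A=1$ and $d=n(n+1)/2$.

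Suppose (a) holds. A minimizer of $E$ on $B_\delta(s^\mu)$ cannot lie outside $B_\varepsilon(s^\mu)$, since the updates would lead from it to a point of that ball with strictly smaller energy. For large $\beta$, the Gibbs measure therefore $\frac12$-binds every pattern.

Suppose (b) holds, and start the chain from its stationary law $\nu$. The expected number of visits to $B_\varepsilon(s^\mu)$ up to time $e^{gn/4}$ gives

$$(e^{gn/4}+1)\,\nu(B_\varepsilon(s^\mu))\ge\tfrac12\,\nu(B_\delta(s^\mu)).$$

In both cases Theorem G applies with $p=e^{-gn/4}/4$. Its bound is

$$(2m+1)^{n(n+1)/2}\big(8e^{-3gn/4}\big)^m=\exp\big(-(\tfrac14-o(1))\,n^2\log n\big).\qquad∎$$

**The logarithm in Theorem G.** For constant $p$ and for $A,d$ polynomial in $n$, Theorem G gives $m=O(1+d\log n/n)$. This order is attained.

Cut $x$ into $O(n/\log n)$ binary words, read as integers $t_j(x)<n$. On pairs $(x,\mu)$ use the energy $\sum_j(t_j(x)-t_j(s^\mu))^2$. It is linear in the features $\sum_jt_j(x)^2$, $t_j(x)\mathbf 1[\mu=\mu']$ and $\mathbf 1[\mu=\mu']$. Thus $d=O(mn/\log n)$ and $A\le n^3$. At low temperature the Gibbs measure concentrates on the patterns, and it binds them when they are more than $\delta n$ apart.

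**Literature.** The left side of (2) is Shtarkov's sum from universal coding [Sh87]. Bounding it by the number of sufficient statistics is the method of types. Elizalde and Woods [EW07] count zero-temperature inference maps of graphical models through Minkowski sums of lattice polytopes, which is close to the argument around (1). Binding is a variant of Newman's energy-barrier criterion [N88].

## Appendix B. The network with one non-reciprocal pair

This appendix proves Theorem N. Neurons take the values 0 and 1. Passing to signs changes the biases and rescales all couplings by one factor. "Polylog" means bounded by a fixed power of $\log n$. Decreasing $\varepsilon$ strengthens the claim, so assume $2\delta<(1-\varepsilon)/4$.

Put $\ell=2\lfloor\frac12\log_2n\rfloor$. Let $N$ be the largest multiple of $\ell$ not exceeding $(1-\varepsilon/2)n$. The last $N$ neurons form the *register* $x$, divided into blocks $x_r$ of length $\ell$.

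Put $k=\lfloor\gamma n\rfloor$, where $\gamma>0$ is small in terms of $\varepsilon$. After replacing $b$ by $\min(b,k)$, it suffices to treat $b\le k$ and $m\le\gamma^2bn/2$.

### Targets

A block is *balanced* if it has $\ell/2$ ones. Obtain the *target* $y^\mu$ from the register part of $s^\mu$ by balancing each block with the fewest changes, using a fixed rule. Divide the pattern indices into groups of size $\lfloor N/50\rfloor$, the last possibly smaller. With probability tending to one, the following hold uniformly.

- **(P1)** Balancing changes $o(n)$ bits of each pattern.
- **(P2)** Different targets are at distance at least $N/2-o(n)$.
- **(P3)** Let $G$ be a group, $\mu$ any index, and $\nu\in G\cup\{\mu\}$. No vector $v$ in the span of the other targets indexed by $G\cup\{\mu\}$ has its rounding $(\mathbf 1[v_i>1/2])_i$ within distance $N/4$ of $y^\nu$.

The number of changes in (P1) has mean at most $N/(2\sqrt\ell)$, and altering one bit changes it by at most one. By the bounded-differences inequality it exceeds its mean by $n^{2/3}$ with probability at most $e^{-2n^{1/3}}$. Hoeffding's inequality and (P1) then give (P2).

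For (P3), the span is independent of $s^\nu$ and has dimension at most $N/50$. Counting regions of $N$ affine hyperplanes, it has at most

$$\sum_{j\le N/50}\binom Nj\le2^{H_2(1/50)N}$$

roundings, where $H_2$ is binary entropy. Under (P1), a violation puts the register part of $s^\nu$ within $N/4+o(n)$ of one of them. This is exponentially unlikely, because $H_2(1/50)+H_2(1/4)<0.96$. A union bound covers the polynomially many choices of $G,\mu,\nu$.

Fix patterns satisfying (P1)–(P3).

### One-way layers

**Lemma 1.** *Divide the neurons into seven ordered layers. Let the fields be $f_i=\sum_jV_{ij}x_j+v_i$, with integer coefficients of absolute value at most $Z\ge1$. Suppose that $V$ has zero diagonal and is symmetric within layers. Suppose that $V_{ij}=0$ when $j$ lies in a later layer than $i$, except for one such entry $V_{12}>0$.*

*Then some network in* One *has integer coefficients bounded by $(nZ)^{O(1)}$, satisfies $J_{12}>J_{21}$, and has fields of the same sign as $f_i$ wherever $f_i\ne0$.*

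*Proof.* Let $l(i)$ be the layer of $i$ and put $\zeta=1/(2nZ)$. Set

$$h_i=\zeta^{l(i)}v_i,\qquad J_{ij}=\zeta^{l(i)}V_{ij}+\mathbf 1[l(j)>l(i)]\,\zeta^{l(j)}V_{ji}.$$

The new field differs from $\zeta^{l(i)}f_i$ by at most $\zeta^{l(i)}/2$. For $l(i)<l(j)$ we have $J_{ij}-J_{ji}=\zeta^{l(i)}V_{ij}$, which vanishes except at $(1,2)$. Multiply everything by $\zeta^{-7}$. ∎

It remains to build a layered network. The analysis will use only strict signs of fields.

### The register

Put $\Lambda=\lceil\log_2n\rceil$ and $\kappa=1/(8\Lambda)$. The *codeword* of block $r$ is the $\Lambda$-bit expansion of $r$ followed by its complement. The register is coupled to an *address* $a\in\{0,1\}^{2\Lambda}$ and a *buffer* $f\in\{0,1\}^\ell$.

Let $\theta_r(a)$ be the fraction of positions where $a$ agrees with the codeword of $r$. This is an affine function of $a$. Block $r$ is *selected* if $\theta_r=1$, and otherwise $\theta_r\le1-4\kappa$. In every state, at most one block is selected.

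With $e_r=\sum_ix_{ri}-\ell/2$, define the quadratic energy

$$E_{\rm reg}=\sum_r\Big(e_r^2-\theta_r(a)\,e_r-\kappa\sum_i(2f_i-1)x_{ri}\Big).$$

Raising $x_{ri}$ and lowering $x_{ri}$ change it, respectively, by

$$2e_r+1-\theta_r-\kappa(2f_i-1)\qquad\text{and}\qquad-2e_r+1+\theta_r+\kappa(2f_i-1).$$

Both changes have absolute value at least $\kappa$. Their signs show which flips lower the energy.

- In an unselected block, or if $e_r\notin\{0,1\}$, they are exactly the flips that reduce $|e_r|$.
- In a selected block with $e_r=0$, they are the flips with $x_{ri}=0$ and $f_i=1$.
- In a selected block with $e_r=1$, they are the flips with $x_{ri}=1$ and $f_i=0$.

This has two consequences.

**(R1)** An unselected block becomes balanced after at most $\ell/2$ flips and then stays fixed. A selected block with constant buffer stops after at most $3\ell/2$ flips. If the buffer is balanced, it stops at $x_r=f$.

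**(R2)** The quantity $|x_r-y_r^\mu|+|e_r|$ cannot increase while block $r$ is unselected, or is selected with $f=y_r^\mu$. Each flip reduces one of the two terms by one and changes the other by one.

### The controller

We first describe a synchronous machine. Its state $w$ consists of a $b$-bit integer $\rho$ and $O(\log n)$ further bits, including the buffer. One step is a threshold circuit that takes $(w,x)$ and outputs the next state $w^+$ and an address.

**Reading.** Since $mN\le k^2b$, the targets fit in a $k\times k$ table of $b$-bit integers $T_{ij}$. To read $T_{ij}$, set $\rho=0$. Then, for $t=b-1,\dots,0$, set the digit $\rho_t$ to 1 if $T_{ij}\ge\rho+2^t$.

Decode the counters $i,j,t$ into indicator vectors, with one AND gate per entry. For each row $i'$, one threshold gate tests

$$\sum_{j'}T_{i'j'}\mathbf 1[j=j']\ \ge\ \sum_{t'}2^{t'}\big(\rho_{t'}+\mathbf 1[t=t']\big).$$

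Then $k$ AND gates and one OR gate select the answer for row $i$.

A register block is read in the same way, using one gate per block with left side $\sum_i2^{i-1}x_{ri}$. This is possible because $\ell\le b$. Clearing $\rho$, setting a digit and extracting a digit take $O(b)$ gates and constant depth. So the machine can read any bit of $x$ or of a target in $O(b)$ steps.

**Program.** A *pass* does the following.

1. Compute $|x-y^\nu|$ for each $\nu$ in turn, and keep a minimizing index $\nu^*$.
2. Find the first block $r$ where $x$ and $y^{\nu^*}$ differ. Take the first block if they are equal.
3. Load $y_r^{\nu^*}$ into the buffer and wait.

This takes $O(mNb)=O(n^4)$ steps. The state includes a timer that advances modulo a power of two $Q=O(n^4)$, chosen to exceed the length of a pass by at least two. At timer value 0, all other state bits are reset and a pass starts. The address is zero except at timer value $Q-1$, when it is the codeword of the stored index $r$.

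From an arbitrary state, the machine therefore selects at most one block before its first proper pass.

The remaining logic is arithmetic on $O(\log n)$-bit counters and needs polylog many Boolean gates. Altogether the circuit has $O(k)+o(n)$ gates, with an absolute implied constant. Its depth $D$ is polylog and its weights have $O(b)$ bits.

By adding copy gates, arrange that level $D$ consists exactly of the outputs $w^+$ and $a$, each copying a lower gate. Write gate $u$ as $\mathbf 1[\Gamma_u>0]$, where the affine form $\Gamma_u$ takes values in $\mathbb Z+\frac12$.

### The core

Represent each state bit and each gate by a *cell*, which is a pair of neurons $(u,u')$. The neuron $u$ carries its value. The *core* consists of the cells and the register, with negative energy

$$F=\sum_{\rm cells}\big(uu'-\tfrac12u-\tfrac12u'\big)+\eta_1F_1-\eta_2E_{\rm reg}+\eta_3F_3,$$

where

$$F_1=\sum_{\text{gates not reading }x}u\,\Gamma_u+\frac18\sum_iw_i\big(w_i^+-\tfrac12\big),\qquad F_3=\sum_{\text{gates reading }x}u\,\Gamma_u .$$

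A neuron's field is the increase in $F$ when it changes from 0 to 1. Since $F$ is quadratic, the core has symmetric couplings and zero diagonal.

Choose $1\gg\eta_1\gg\eta_2\gg\eta_3$, each a power of two of size $2^{-O(b)}$, so that in every field:

- the last three terms of $F$ contribute less than $1/4$ in absolute value;
- the last two contribute less than $\eta_1/16$;
- the last contributes less than $\kappa\eta_2$.

By the third condition, the register obeys (R1) and (R2) in every state of the cells.

Each $u'$ copies $u$. An additional input to $u$ sets the mode of the cell.

- **Hold, input 0.** Now $u$ copies $u'$. After either is updated, the two agree and stay fixed.
- **Clear, input $-1$.** The cell goes to $(0,0)$.
- **Enable, input $1/2$.** While $u'=0$, the field of $u$ comes entirely from the last three terms of $F$. Starting from $(0,0)$, the cell goes to $(1,1)$ if that field stays positive. It remains $(0,0)$ if the field stays negative.

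Phase neurons $\pi_1,\dots,\pi_P$, with $P=D+4$, supply these inputs. Cells not named in a phase hold.

| Phase | Action |
|---|---|
| $1$ | Clear all gates |
| $j+1$, for $1\le j\le D$ | Enable the gates at level $j$ |
| $D+2$ | Clear all gates except $w^+$ |
| $D+3$ | Clear the state $w$ |
| $D+4$ | Enable the state $w$ |

### The stop test

**Lemma 2.** *There is a depth-three threshold circuit with $O(\gamma^2n)+o(n)$ gates and $O(b)$-bit weights with the following property. For every $\mu$ and every $x$ with $|x-y^\mu|\le N/4$, it accepts $x$ exactly when $x=y^\mu$.*

*Proof.* Let $Y_G$ be the span of the targets in group $G$. Take $\lceil2N/b\rceil$ independent standard Gaussian vectors in $Y_G^\perp$. Multiply each by $2^bn^5$ and round its coordinates to integers. Group $G$ accepts $x$ if every resulting vector $v$ satisfies $|v\cdot x|\le n$. The circuit accepts if some group does.

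Each target is accepted by its group, because rounding contributes at most $N/2$.

Suppose $x$ has Euclidean distance more than $n^{-3}$ from $Y_G$. Before rounding, each scalar product is Gaussian with standard deviation at least $2^bn^2$. So each test is passed with probability at most $2^{-b}$, and all are passed with probability at most $2^{-2N}$. By a union bound we can fix vectors that reject every such $x$ and have entries at most $2^bn^7$.

Now let $G$ accept some $x\ne y^\mu$ with $|x-y^\mu|\le N/4$. Then

$$x-y^\mu=\sum_{\nu\in G\cup\{\mu\}}\lambda_\nu y^\nu+e,\qquad\|e\|_2\le n^{-3}.$$

Some coordinate on the left has absolute value one, so some $|\lambda_\nu|\ge1/(2n)$. Wherever $x$ and $y^\mu$ agree, $y^\nu$ is thus within $2n^{-2}$ of one fixed combination of the other targets. This contradicts (P3).

There are at most $1+60m/N$ groups, each using at most $7N/b$ gates. ∎

Use one neuron per gate, and call the output neuron $\mathrm{ok}$.

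### The clock

Put

$$\tau=\lceil n\log^2n\rceil,\qquad R=(2\ell+10)\tau,\qquad q=\lceil6R/n\rceil,\qquad L=(2P+1)q .$$

Both $q$ and $L$ are polylog. The clock is a chain $\mathbf c=(c_1,\dots,c_L)$ with a trigger $z=c_0$. The field of $c_j$ is

$$(L-j+1)\big(c_{j-1}-\tfrac12\big)+(L-j)\big(c_{j+1}-\tfrac12\big),$$

with the second term absent for $j=L$. Thus $c_j$ copies $c_{j-1}$, although the couplings within the chain are symmetric. The trigger has field

$$4-8\sum_{j=1}^Lc_j-6\,\mathrm{ok}+(8L-5)c_1 .$$

It copies $c_1$ when $\mathbf c$ is not constant. It goes to 0 when $\mathbf c=1^L$, and to $1-\mathrm{ok}$ when $\mathbf c=0^L$. Phase neuron $\pi_p$ has field $c_{(2p-1)q}-c_{2pq}-\frac12$.

The seven layers are the chain, the phase neurons, the core, the three levels of the stop test, and the trigger. The only backward coupling is from $z$ to $c_1$. Label $c_1$ as neuron 1 and $z$ as neuron 2.

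For small $\gamma$, the neurons outside the register number at most $n-N$. Give any unused neurons a negative bias and no couplings. Clearing denominators and applying Lemma 1 gives a network in One with coefficients bounded by $2^{O(b)}$.

### Retrieval

**The update sequence.** With probability $1-o(1)$, the first $n^7$ updates have two properties.

- **(U1)** Every neuron is updated in every window of $\tau$ steps.
- **(U2)** No window of $R$ steps contains $q$ updates of one neuron, or updates of $q$ consecutive chain neurons in their order.

A given violation of (U1) has probability at most $e^{-\log^2n}$. A given violation of (U2) has probability at most $\binom Rqn^{-q}\le2^{-q}$. There are polynomially many choices of each.

Fix such a sequence, an index $\mu$, and any cue in $B_\delta(s^\mu)$. The rest of the proof is deterministic.

**The clock recovers.** While $\mathbf c$ is not constant, $z$ and $c_1$ copy each other. After an update of $c_1$ they agree, and their value spreads down the chain. By (U1), $\mathbf c$ is constant at some time $t_0\le L\tau$.

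From then on at most one front is in the chain. A *cycle* starts when $c_1$ rises from $\mathbf c=0^L$. The neurons $c_1,\dots,c_L$ rise in order, $z$ falls, and the chain falls in order. A cycle takes at most $(2L+2)\tau$ steps.

By (U2), a front needs more than $R$ steps to advance $q$ places. The field of $\pi_p$ is positive only while a rising front is between positions $(2p-1)q$ and $2pq$. In every cycle starting after $t_0$, the phases therefore occur in order, without overlap, and each lasts at least $R-\tau$ steps. After time $t_0+\tau$, no phase neuron is on outside these phases.

**A cycle performs one machine step.** By (U1) and (R1), phase 1 ends with all gates zero, all state cells in agreement, and all blocks balanced.

When a level is enabled, its inputs hold and every higher gate is zero. The field of a gate is then a positive multiple of $\Gamma_u$, apart from two small terms. A gate $w_i^+$ receives at most $\eta_1/8$ from $w_i$. An address gate receives less than $\eta_1/16$ from the register. Both are below the signal $\eta_1/2$. Every level is therefore evaluated correctly, and the register stays fixed until level $D$ is enabled.

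The address rises monotonically in phase $D+1$ and falls monotonically in phase $D+2$. All codewords have the same number of ones, so it selects no other block on the way. The buffer holds throughout. If a block is selected and the buffer is balanced, (R1) shows that the block is overwritten within phase $D+1$. In any case, all blocks are balanced by the end of phase $D+2$.

In the last two phases, every gate fed by $w$ is zero. The signal $\eta_1(w_i^+-\frac12)/8$ dominates the remaining field on $w_i$, so $w$ becomes $w^+$.

**Start-up does little damage.** Call a block *spoiled* if it is selected before the first proper pass.

Up to time $t_0+2\tau$, (U2) allows at most $2\Lambda q(L+2)$ changes of the address. From then until the first phase 1, all cells are constant. That phase changes the address at most $2\Lambda$ more times. The machine then selects at most one block before its timer returns to zero. So only polylog many blocks are spoiled.

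Since $y^\mu$ is balanced, $|e_r|\le|x_r-y_r^\mu|$. Apply (R2) to the unspoiled blocks and use (P1). As long as every proper pass chooses $\mu$,

$$|x-y^\mu|\ \le\ 2\big(\delta n+o(n)\big)+\ell\cdot\mathrm{polylog}(n)\ \le\ N/4-cn .\tag{5}$$

By (P2), inequality (5) makes $y^\mu$ the unique nearest target. By induction, every proper pass chooses $\mu$, and (5) holds at all times considered.

**The network stops at the target.** Suppose the chain stays at $0^L$ for $R$ steps. By (U1) and (R1), the phase neurons, cells, register, stop test and trigger settle in that order, within $(3\ell/2+6)\tau$ steps. The trigger must settle at 0, since otherwise $c_1$ would rise. So $\mathrm{ok}=1$ and the whole state is a fixed point. Lemma 2 and (5) give $x=y^\mu$.

Until this happens, cycles follow one another with gaps of at most $R$ steps. Each proper pass repairs an incorrect block if there is one, and alters no correct block. After at most $Q(N/\ell+2)$ cycles the register equals $y^\mu$ and remains so. Then $\mathrm{ok}$ becomes 1, and at most one more cycle starts.

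The total time is at most $n^6\,\mathrm{polylog}(n)\le n^7$. The final state differs from $s^\mu$ in at most $n-N+o(n)\le\varepsilon n$ places. This proves parts 1 and 3.

**The asymmetry can be small.** Add to the network the symmetric couplings and the biases of the energy

$$W\Big(\sum_{j=1}^L(c_j-c_{j-1})^2+(c_L+z-1)^2\Big),\qquad W>0 .$$

The added field is $2W(c_{j-1}+c_{j+1}-1)$ on $c_j$ for $1\le j<L$. It is $2W(c_{L-1}-z)$ on $c_L$, and $2W(c_1-c_L)$ on $z$. Each of these is zero or has the sign of the existing field, so no update changes.

Both $J_{12}$ and $J_{21}$ increase by $2W$. A suitable integer $W=2^{O(b)}$ gives part 2 and preserves part 1. ∎

**Literature.** Graded weights, and neurons balanced so that a weak input decides them, come from the theory of local search [SY91, MS24]. Symmetric networks can simulate convergent asymmetric ones with a clock started in a prescribed state [O96, SOA00]. A worst-case cue gives no such start, so the requirement here is self-stabilization in Dijkstra's sense [D74]. Reading data from the digits of weights is the bit-extraction method of [BMM98], used for feed-forward memorization in [VYS22].

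Very large capacities are known for designed patterns in symmetric networks [HT14] and for limit cycles in asymmetric ones [KKMN26]. Those results do not concern a prescribed random sample.

## Appendix C. The two matching bounds

Theorems H and N give the first row of Table 1 and its lower bounds. For the last column, apply Theorem N with $b$ divided by a constant. Two estimates complete the proof of Theorem T.

**All networks.** Fix an update rule with at least one fixed point, and let $\Omega$ be its set of fixed points. If it retrieves $s$, then $B_\delta(s)$ contains a fixed point. Every such fixed point lies in $B_\varepsilon(s)$, because it is a cue that never moves. So the uniform measure on $\Omega$ 1-binds $s$.

By Theorem G with $d=0$, this rule retrieves the sample with probability at most $(2e^{-gn})^m$.

A neuron's rule is determined by two threshold functions, recording where its field is positive and where it is negative. Each has at most $2^{n^2}$ possibilities [C65]. There are thus at most $2^{2n^3}$ update rules. There are at most $2^{(b+2)n^2}$ networks with integer coefficients bounded by $2^b$. Union bounds give capacities at most $2n^2/g$ and $(b+2)n/g$, respectively.

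**Hebb's rule.** Take $m=\lfloor\alpha n\rfloor$, $h=0$ and $J=\big(\sum_\nu s^\nu(s^\nu)^\top-mI\big)/n$. Fix $s=s^\mu$, and let $U$ have the other patterns as rows. Write a state at distance $tn$ from $s$ as $x=s-2v$.

For $t>0$, the subgaussian moment bound gives $\mathbb E\exp(\|Uv\|^2/(4tn))\le2^{m/2}$. Let $H$ be binary entropy in nats. By a union bound, with probability tending to one,

$$\|Uv\|^2\le4t\big(\alpha+H(t)\big)n^2\qquad\text{for all }\mu\text{ and }v .$$

The case $t=1$ gives $\|Us\|^2\le4\alpha n^2$.

Choose an absolute $t_*\le1/20$ with $H(t_*)\le1/160$, and put $\delta_0=t_*/2$. If $\alpha$ is small in terms of $\varepsilon$, then for $t\le t_*$,

$$\|Uv\|^2\le tn^2/20,\qquad|\langle Uv,Us\rangle|\le\varepsilon n^2/20 .$$

Now

$$E(x)-E(s)=2t(1-t)n+\tfrac2n\langle Uv,Us\rangle-\tfrac2n\|Uv\|^2 .$$

This is at most $2.1\,\delta n$ on $B_\delta(s)$, and at least $1.7\,tn$ for $\varepsilon\le t\le t_*$. For $\delta\le\delta_0$, a trajectory from a cue therefore never reaches distance $\lfloor t_*n\rfloor$. It ends at a fixed point with probability one.

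A fixed point satisfies $v^\top Jx\le0$. But for $\varepsilon<t\le t_*$,

$$v^\top Jx=t(1-2t)n+\tfrac1n\langle Uv,Us-2Uv\rangle+tm\ \ge\ \tfrac34\,tn>0 .$$

So the fixed point lies in $B_\varepsilon(s)$. ∎

**Literature.** Abu-Mostafa and St. Jacques [AS85] showed that a network's update rule carries order $n^3$ bits. The Hebbian estimate is due to Newman [N88] and to Komlós and Paturi [KP88]. It is reproved here only to match our definition of retrieval.
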